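# The Exact Worst-Case Price of Input Tightening for Set-Point Changes of Linear Systems with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much speed can be lost by cancelling a matched uncertainty and governing the nominal system under tightened constraints, as in the $\mathcal L_1$-RG framework of Zhao, Kolmanovsky and Hovakimyan. Tuning removes the state tightening in that framework, but the inputs remain tightened by the whole uncertainty set. We consider moves between two strictly admissible equilibria, with a vanishing settling tolerance. We compare the fastest move that respects the tightened constraints with the least time that any controller can guarantee for all Lipschitz uncertainties. With box bounds on the $m$ inputs and on the uncertainty, the ratio is at most $2^m$. This holds for every plant order, convex state constraint and uncertainty size, even if the competing controller knows the uncertainty in advance. More generally, if the uncertainty set is a polytope whose reflection is a Minkowski summand of the input set, the ratio is at most its number of vertices. This number is exact: for each polytope we construct plants, constraints and causal controllers that approach it. For convex bodies other than polytopes, no finite bound exists. The bound $2^m$ extends to convex state-dependent uncertainty bounds, provided that the tightening also depends on the state.

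**Index Terms**—Constrained control; adaptive control; reference governor; performance limitations.

## I. Introduction

A convenient way to control a constrained system with matched uncertainty is to divide the work. An inner loop estimates and cancels the uncertainty. A reference governor (RG) [1] or a predictive controller then steers an uncertainty-free model, under constraints tightened to leave room for the inner loop.

The $\mathcal L_1$-RG framework [2] does this with an $\mathcal L_1$ adaptive controller ($\mathcal L_1$AC) [3]. Its main advantage is that the tube around the nominal state shrinks to zero with faster estimation and a higher filter bandwidth. The input tube, however, converges to the uncertainty set, because authority for cancellation is reserved in every direction at all times. A Lipschitz uncertainty cannot use all of these reserves during a short maneuver, so a better controller could spend the unused ones. When the uncertainty is large, they can be arbitrarily many times the authority left to the governor.

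We ask how much such a controller can gain in the basic task of a governor, a change of set-point.

### A. Related Work

**Compensation with tightened constraints:** The framework of [2] has been extended to predictive control and unmatched uncertainties in [4], [5]. The governor of [6] uses a disturbance observer and a bound on the disturbance rate, and it also subtracts the full disturbance set from the input set. These works prove constraint satisfaction and reduce error bounds. To our knowledge, the loss caused by the remaining input tightening has not been bounded against arbitrary controllers.

**Differential games:** Cancelling an opponent and steering with a set difference is Pontryagin's first direct method [7], [8]. Our summand assumption is the complete sweeping condition of that theory. Under this condition and without state constraints, the method loses nothing against an opponent that can switch arbitrarily fast. The argument uses a bang-bang opponent, which the Lipschitz assumptions of [2], [4], [5] exclude. Our bound for polytopes uses only constant uncertainties.

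**Input shaping:** Convolving a command with a positive kernel preserves convex constraints and adds the length of the kernel to the duration. This idea underlies input shaping [9] and filter-based trajectory generation [10], and we borrow it. We also use the Markov chain tree formula [11, Ch. 6], which is known to hold in commutative semirings [12]. Our new step is to build the kernels from the constraint violations of several infeasible trajectories, so that the violations cancel.

### B. Contributions

All results concern moves between strictly admissible equilibria, with exact state measurements and a vanishing settling tolerance. Let $\mathcal W$ be the uncertainty set. In the first two results, $-\mathcal W$ is a summand of the input set, which is automatic for boxes.

- **A limit on all improvements.** If $\mathcal W$ is a polytope with $N$ vertices, no controller guarantees less than $1/N$ of the best time under tightening (Theorem 1).
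- **Exactness.** For every convex body $\mathcal W$, the supremum of the gain over plants and constraints equals the number of extreme points of $\mathcal W$ (Theorem 3). It is approached by an $\mathcal L_1$AC whose command uses a single reading of the adaptive input.
- **State-dependent bounds.** For box input constraints and convex Lipschitz bounds $|f_j(t,x)|\le\beta_j(x)$ within the input limits, constant tightening can lose an unbounded factor. Tightening by $\beta_j(x)$ loses at most $2^m$ (Theorem 2 and Remark 3).

These results measure the cost of tightening with the best nominal command. A particular governor, such as the scalar RG used in [2], may lose additional time.

Section II states the problem, and Section III reduces it to a comparison of minimum-time problems. Section IV proves the limit on improvements, and Section V shows that it is exact. Section VI gives examples.

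*Notations:* We write $\Omega(\rho)=\{z:\|z\|_\infty\le\rho\}$. The symbols $\oplus$, $\ominus$ and $*$ stand for the Minkowski sum, the Pontryagin difference and convolution on $\mathbb R$. The support function of a set $\mathcal Q$ is $h_{\mathcal Q}(p)=\max_{q\in\mathcal Q}p^\top q$. The imaginary unit is $\mathrm j$, and $\inf\emptyset=\infty$.

## II. Problem Statement

Consider the system

$$\dot x(t)=Ax(t)+B\big(u(t)+f(t,x(t))\big),\qquad x(0)=x_0, \tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $(A,B)$ is stabilizable and $B$ has full column rank. The constraints are

$$x(t)\in\mathcal X,\quad u(t)\in\mathcal U,\qquad \forall t\ge0, \tag{2}$$

with $\mathcal X$ and $\mathcal U$ convex and compact.

**Assumption 1.** A convex compact set $\mathcal W\subset\mathbb R^m$ with $0$ in its interior and constants $L,l\ge0$ are given. The uncertainty class $\mathcal F$ consists of all $f:\mathbb R_+\times\mathcal X\to\mathcal W$ such that

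$$\|f(t,x)-f(\xi,z)\|_\infty\le L\|x-z\|_\infty+l|t-\xi|. \tag{3}$$

We put $b=\max_{w\in\mathcal W}\|w\|_\infty$. We extend $f$ to all states by projecting onto $\mathcal X$, which does not affect trajectories satisfying (2). The tightened input set is

$$\mathcal U_{\rm n}\triangleq\mathcal U\ominus(-\mathcal W)=\bigcap_{w\in\mathcal W}(\mathcal U+w).$$

**Assumption 2.** $\mathcal U=\mathcal U_{\rm n}\oplus(-\mathcal W)$.

*Remark 1.* The componentwise bounds in [2] give $\mathcal W=\prod_j[-b_j,b_j]$. If $\mathcal U=\prod_j[-\bar u_j,\bar u_j]$ with $\bar u_j>b_j$, then Assumption 2 holds and $\mathcal U_{\rm n}$ has half-widths $\bar u_j-b_j$. With these bounds as the prior information, the tightened input sets of [2] lie in $\mathcal U_{\rm n}$ and approach it under tuning.

**Assumption 3.** The initial pair $(x_0,q_0)$ and the desired pair $(x_{\rm d},q_{\rm d})$ satisfy $Ax+Bq=0$ and lie in the interior of $\mathcal X\times\mathcal U_{\rm n}$. Moreover, $x_0\ne x_{\rm d}$.

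**Definition 1.** A family of controllers *guarantees* the time $\theta$ if, for each $\varepsilon>0$, it has a member that ensures (2) and

$$\|x(t)-x_{\rm d}\|_\infty\le\varepsilon,\qquad\forall t\ge\theta,$$

for every $f\in\mathcal F$. The infimum of the guaranteed times is denoted by $\tau^\star$ for causal state-feedback controllers. It is denoted by $\tau^\circ$ for *clairvoyant* controllers, which assign an arbitrary measurable input to each $f$.

The problem is to find *the largest factor by which $\tau^\star$ or $\tau^\circ$ can be smaller than the best time available under tightening.*

## III. Overview and Preliminaries

### A. Overview of the Argument

We work with the effective input $q=u+f$.

**Definition 2.** A *transition of duration $\theta$* is a solution $(x,q)$ of $\dot x=Ax+Bq$ on $\mathbb R$, with $q$ bounded and measurable, that equals $(x_0,q_0)$ for $t<0$ and $(x_{\rm d},q_{\rm d})$ for $t\ge\theta$. For $\mathcal K\subset\mathbb R^n\times\mathbb R^m$, let $\tau(\mathcal K)$ be the infimum of the durations of transitions with values in $\mathcal K$.

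A transition of duration $\theta$ is also a transition of any larger duration. Define

$$\tau_{\rm n}\triangleq\tau(\mathcal X\times\mathcal U_{\rm n}),\qquad \tau_w\triangleq\tau\big(\mathcal X\times(\mathcal U+w)\big).$$

This section shows that $\tau_{\rm n}$ is the best time under tightening, and that each $\tau_w$ is a lower bound for all controllers. Section IV then merges the transitions for the vertices $w$ of $\mathcal W$ into one transition that respects $\mathcal U_{\rm n}$.

### B. The $\mathcal L_1$ Adaptive Controller

Choose $K_x$ so that $A_m=A+BK_x$ is Hurwitz, choose an invertible $K_v$, and put $B_v=BK_v$. For a command $v$, the control law and the nominal system are

$$u=K_xx+K_vv+u_{\rm a},$$

$$\dot x_{\rm n}=A_mx_{\rm n}+B_vv,\qquad x_{\rm n}(0)=x_0,\qquad u_{\rm n}=K_xx_{\rm n}+K_vv.$$

Hence

$$u=u_{\rm n}+K_x(x-x_{\rm n})+u_{\rm a}. \tag{4}$$

We use the $\mathcal L_1$AC of [2] with predictor matrix $-aI$, $a>0$, estimation period $T$ and a common filter bandwidth $k_f$. With $\tilde x=\hat x-x$ and $B^\dagger=(B^\top B)^{-1}B^\top$, it reads

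$$\begin{aligned}
\dot{\hat x}&=A_mx+B_vv+Bu_{\rm a}+\hat\sigma-a\tilde x, &&\hat x(0)=x_0,\\
\hat\sigma(t)&=-\tfrac{a}{e^{aT}-1}\,\tilde x(iT), &&t\in[iT,(i+1)T),\\
\dot u_{\rm a}&=-k_f(u_{\rm a}+B^\dagger\hat\sigma), &&u_{\rm a}(0)=0.
\end{aligned} \tag{5}$$

Let $\eta(t)=f(t,x(t))$. The following variant of the bounds in [2] is proved in Appendix A.

**Lemma 1.** *Under Assumption 1, there is a constant $C_0$, depending only on $A_m,B,a,b$, such that for every bounded measurable $v$ and every $f\in\mathcal F$,*

$$\|x(t)-x_{\rm n}(t)\|_\infty\le C_0(T+1/k_f),\qquad\forall t\ge0. \tag{6}$$

*Furthermore, $-u_{\rm a}(t)=\int_0^t\psi(t,\xi)\eta(\xi)\,d\xi$ for a kernel $\psi\ge0$ with*

$$\int_0^t\psi\,d\xi=M(t)\triangleq e^{-aT}\big(1-e^{-k_f\max\{t-T,0\}}\big),\qquad \int_0^t(t-\xi)\psi\,d\xi\le2T+\frac1{k_f}. \tag{7}$$

*In particular, $-u_{\rm a}(t)\in\mathcal W$.*

### C. The Best Time under Tightening

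A *tightened design* is the controller (5) together with any command for which $(x_{\rm n},u_{\rm n})$ stays in $\mathcal X\times\mathcal U_{\rm n}$.

**Lemma 2.** *Let $\mathcal K$ be convex and compact and contain both equilibrium pairs. Suppose that, for each $\varepsilon>0$, some solution of $\dot x=Ax+Bq$ on $[0,\theta]$ has values in $\mathcal K$, starts at $x_0$ and ends within $\varepsilon$ of $x_{\rm d}$. Then $\tau(\mathcal K)\le\theta$.*

*Proof.* Along a sequence $\varepsilon\to0$, the inputs converge weakly in $L_2$. The states then converge pointwise and boundedly to the solution for the limit input, which ends at $x_{\rm d}$. The $L_2$ functions with values in $\mathcal K$ form a closed convex set. This set is weakly closed, so it contains the limit pair. ∎

**Lemma 3.** *Under Assumptions 1 and 3, the infimum of the times guaranteed by tightened designs is $\tau_{\rm n}$. Moreover,*

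$$\sup_{w\in\mathcal W}\tau_w\le\tau^\circ\le\tau^\star\le\tau_{\rm n}. \tag{8}$$

*Proof.* The constant function $f\equiv w$ belongs to $\mathcal F$ and gives $q\in\mathcal U+w$. Lemma 2 therefore yields $\tau_w\le\tau^\circ$. Clearly $\tau^\circ\le\tau^\star$. For $f\equiv0$, a tightened design has $u_{\rm a}=0$ and $x=x_{\rm n}$. By Lemma 2, tightened designs cannot guarantee less than $\tau_{\rm n}$.

Conversely, let $(x',q')$ be a transition of duration $\theta$ in $\mathcal X\times\mathcal U_{\rm n}$. For a small $\epsilon>0$, set

$$(x_{\rm n},u_{\rm n})=(1-\epsilon)(x',q')+\epsilon(x_0,q_0),\qquad v=K_v^{-1}(u_{\rm n}-K_xx_{\rm n}). \tag{9}$$

By convexity and Assumption 3, there is $r>0$ such that the $r$-neighborhood of $(x_{\rm n}(t),u_{\rm n}(t))$ lies in $\mathcal X\times\mathcal U_{\rm n}$ for all $t$. For small $T+1/k_f$, (6) gives $x\in\mathcal X$ and $u_{\rm n}+K_x(x-x_{\rm n})\in\mathcal U_{\rm n}$. Since $u_{\rm a}\in-\mathcal W$, (4) gives $u\in\mathcal U$.

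For $t\ge\theta$, the distance from $x(t)$ to $x_{\rm d}$ is at most $\epsilon\|x_{\rm d}-x_0\|_\infty+C_0(T+1/k_f)$, which can be made arbitrarily small. ∎

## IV. A Lower Bound for All Controllers

### A. Merging Transitions

Consider first a single input. A transition for the largest constant uncertainty can leave $\mathcal U_{\rm n}$ only upward, and a transition for the smallest can leave it only downward. Write their inputs as

$$q^+=\bar q^++\nu^+,\qquad q^-=\bar q^--\nu^-,\qquad \bar q^\pm\in\mathcal U_{\rm n},\quad\nu^\pm\ge0.$$

The violations $\nu^\pm$ may be large and have unrelated shapes. Nevertheless, commutativity of convolution gives

$$\nu^-*q^++\nu^+*q^-=\nu^-*\bar q^++\nu^+*\bar q^-.$$

After normalization, the left side is the input of a transition and the right side lies in $\mathcal U_{\rm n}$. The next lemma extends this cancellation to any number of transitions.

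**Lemma 4.** *Let $\mathcal K$ be closed and convex, and let $w_1,\dots,w_N\in\mathbb R^m$. For each $i$, let $(x^i,q^i)$ be a transition of duration $\theta_i$ with*

$$q^i(t)=\bar q^i(t)+\sum_{k\ne i}\nu_{ik}(t)(w_i-w_k),\qquad (x^i(t),\bar q^i(t))\in\mathcal K,\qquad\forall t\in\mathbb R. \tag{10}$$

*Suppose that each $\nu_{ik}$ is bounded, measurable, nonnegative and zero outside $[0,\theta_i)$. Then $\tau(\mathcal K)\le\Theta\triangleq\sum_i\theta_i$.*

*Proof.* Draw an edge $i\to k$ whenever $\int\nu_{ik}>0$. Let $\mathcal I$ be a strongly connected component with no outgoing edge. If $\mathcal I=\{i\}$, then $q^i=\bar q^i$ almost everywhere and the claim follows. Otherwise, restrict all indices to $\mathcal I$. The terms removed from (10) vanish almost everywhere.

For a loop-free directed graph on $\mathcal I$, define its *weight* as the convolution of the functions $\nu_{jk}$ over its edges $j\to k$. Let $\omega_i$ be the sum of the weights of all spanning trees directed toward the root $i$.

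In such a tree, each node other than $i$ has exactly one outgoing edge. Thus $\omega_i\ge0$ is supported in $[0,\Theta-\theta_i]$. Strong connectivity provides a tree whose edges all have positive integrals, so $\int\omega_i>0$. Scale all $\omega_i$ by a common factor so that $\sum_i\int\omega_i=1$.

The tree formula states that

$$\omega_i*\sum_{k\ne i}\nu_{ik}=\sum_{k\ne i}\omega_k*\nu_{ki}. \tag{11}$$

To verify it, consider the loop-free graphs in which every node has one outgoing edge and the only cycle passes through $i$. Each arises exactly once by adding an edge out of $i$ to a tree rooted at $i$. Each also arises exactly once by adding an edge $k\to i$ to a tree rooted at $k$, where $k$ precedes $i$ on the cycle. Both sides of (11) are therefore the scaled sum of the weights of these graphs.

Now define

$$(x,q)=\sum_i\omega_i*(x^i,q^i).$$

By linearity and time invariance, $\dot x=Ax+Bq$. The supports and the normalization of the $\omega_i$ show that $(x,q)$ is a transition of duration $\Theta$. Collecting the coefficient of each $w_i$ and using (11), we obtain

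$$\sum_i\omega_i*(q^i-\bar q^i)=\sum_iw_i\Big(\omega_i*\sum_{k\ne i}\nu_{ik}-\sum_{k\ne i}\omega_k*\nu_{ki}\Big)=0.$$

Hence $(x,q)=\sum_i\omega_i*(x^i,\bar q^i)$. At each time this is an average of points of $\mathcal K$, so it lies in $\mathcal K$. ∎

### B. Constant Uncertainty Bounds

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\mathcal W$ is a polytope with vertices $w_1,\dots,w_N$. Then*

$$\tau_{\rm n}\le\sum_{i=1}^N\tau_{w_i},\qquad\text{and hence}\qquad \frac{\tau_{\rm n}}N\le\tau^\circ\le\tau^\star\le\tau_{\rm n}. \tag{12}$$

*In particular, (12) holds with $N=2^m$ when $\mathcal U$ and $\mathcal W$ are boxes.*

*Proof.* We may assume that every $\tau_{w_i}$ is finite. Take any transition $(x^i,q^i)$ in $\mathcal X\times(\mathcal U+w_i)$, with duration $\theta_i$. By Assumption 2, for $t\in[0,\theta_i)$ we can write

$$q^i(t)=\bar q^i(t)+w_i-\sum_{k=1}^N\nu_{ik}(t)w_k,$$

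where $\bar q^i(t)\in\mathcal U_{\rm n}$, $\nu_{ik}(t)\ge0$ and $\sum_k\nu_{ik}(t)=1$. Choosing the representation of least Euclidean norm makes these functions measurable. Outside $[0,\theta_i)$, put $\bar q^i=q^i$ and $\nu_{ik}=0$.

Then (10) holds with $\mathcal K=\mathcal X\times\mathcal U_{\rm n}$, and Lemma 4 gives $\tau_{\rm n}\le\sum_i\theta_i$. Taking infima and using (8) proves (12). ∎

*Remark 2.* Assumption 2 cannot be dropped. For $0<\mu<1$, take

$$\dot x_1=-x_1+u_1+f_1,\qquad \dot x_2=u_2+f_2,$$

with $\mathcal X=\Omega(3)$, $\mathcal U=\{\|u\|_1\le1+\mu\}$ and $\mathcal W=[-1,1]\times[-\mu/2,\mu/2]$. Then $\mathcal U_{\rm n}=\{\|q\|_1\le\mu/2\}$, so the move from $0$ to $(0,1)$ has $\tau_{\rm n}=2/\mu$.

Applying $u=(0,1)$ for one time unit instead gives $|x_1|\le1$ and $|x_2-1|\le\mu/2$. Now start (5) and the nominal system from the measured state, and use nominal inputs of size $\mu/8$ in each channel. This gives $\tau^\star\le5+\ln(1+8/\mu)$.

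### C. State-Dependent Uncertainty Bounds

Often a bound on the uncertainty is known at each state. Let $\mathcal U=\prod_j[-\bar u_j,\bar u_j]$. Let $\beta_j:\mathcal X\to[0,\bar u_j]$ be convex and $L$-Lipschitz in the $\infty$-norm. Let $\mathcal F_\beta$ consist of all $f$ satisfying (3) and $|f_j(t,x)|\le\beta_j(x)$ for every $j$. Define the convex compact set

$$\mathcal K_\beta=\{(x,q):x\in\mathcal X,\ |q_j|+\beta_j(x)\le\bar u_j\ \ \forall j\}.$$

**Theorem 2.** *In this setting, let both equilibrium pairs lie in the interior of $\mathcal K_\beta$, and use $\mathcal F_\beta$ in Definition 1. Then*

$$2^{-m}\,\tau(\mathcal K_\beta)\le\tau^\circ\le\tau^\star\le\tau(\mathcal K_\beta).$$

*The upper bound is achieved by (5) with nominal trajectories in $\mathcal K_\beta$.*

*Proof.* Let $\theta$ be guaranteed by clairvoyant controllers. For each $s\in\{-1,1\}^m$, the function with components $s_j\beta_j(x)$ belongs to $\mathcal F_\beta$. For this uncertainty, the pair $(x,q)$ stays in the convex compact set defined by

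$$x\in\mathcal X,\qquad \beta_j(x)-\bar u_j\le s_jq_j\le2\bar u_j\quad\forall j.$$

The proof of Lemma 2 gives a transition $(x^s,q^s)$ of duration $\theta$ in this set. Put

$$\nu^s_j=\max\{0,\ s_jq^s_j-\bar u_j+\beta_j(x^s)\},\qquad \bar q^s_j=q^s_j-s_j\nu^s_j.$$

Since $\beta_j\le\bar u_j$, we have $(x^s,\bar q^s)\in\mathcal K_\beta$. Also, $\nu_j^s$ vanishes outside $[0,\theta)$.

Let $s^{(j)}$ be $s$ with its $j$th sign reversed. Then $q^s-\bar q^s=\sum_j\nu_j^s\,(s-s^{(j)})/2$, which has the form (10) for the $2^m$ points $s/2$. Lemma 4 yields $\tau(\mathcal K_\beta)\le2^m\theta$.

For the upper bound, apply (9) to a transition in $\mathcal K_\beta$, and use Lemma 1 with $\mathcal W=\mathcal U$. There is $r>0$ such that $x_{\rm n}+\Omega(r)\subset\mathcal X$ and $|u_{{\rm n},j}|+\beta_j(x_{\rm n})\le\bar u_j-r$. For small $T+1/k_f$, we have $x\in\mathcal X$ and $\|\dot x\|_\infty\le C_1$, with $C_1$ independent of $T$, $k_f$ and $f$. By (6) and (7),

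$$|u_{{\rm a},j}(t)|\le\int_0^t\psi(t,\xi)\beta_j(x(\xi))\,d\xi\le\beta_j(x_{\rm n}(t))+L(C_0+2C_1)(T+1/k_f).$$

Thus (4) gives $u\in\mathcal U$ for small $T+1/k_f$. The settling error is bounded as in Lemma 3. ∎

*Remark 3.* No such bound holds for constant tightening on $\mathcal F_\beta$. Take $\dot x=u+f$, $\mathcal X=\mathcal U=[-1,1]$, $L=1$ and $\beta(x)=(1-\mu)|x|$, and move from $0$ to $1-\mu$. The input $q=1-x$ shows that $\tau(\mathcal K_\beta)\le\ln(1/\mu)$. A constant bound valid at the target leaves authority at most $2\mu$, so it requires time at least $(1-\mu)/(2\mu)$.

### D. Set-Points with a Large Input Margin

Theorem 1 is uniform in the distance of $q_0$ and $q_{\rm d}$ from the boundary of $\mathcal U_{\rm n}$. When this distance is comparable to the uncertainty, ordinary input shaping already gives a bound.

**Lemma 5.** *Under Assumptions 1 and 3, suppose that $q_0,q_{\rm d}\in\mathcal U\ominus\big(-(1+1/k)\mathcal W\big)$ for an integer $k\ge1$. Then $\tau_{\rm n}\le(k+1)\tau^\circ$.*

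*Proof.* Take a transition of duration $\theta$ in $\mathcal X\times\mathcal U$, and average its delays by $0,\theta,\dots,k\theta$. At each time, at least $k$ copies are at an equilibrium. Subtracting $(1+1/k)w$ from $k$ such inputs keeps them in $\mathcal U$ and subtracts $w$ from the average. Since this holds for every $w\in\mathcal W$, the averaged input lies in $\mathcal U_{\rm n}$. Now apply (8) with $w=0$. ∎

## V. Examples Showing That the Bound Is Exact

**Theorem 3.** *Fix $\mathcal W$, $L$ and $l$ as in Assumption 1. Let $N\ge m+1$ be an integer such that $\mathcal W$ has at least $N$ extreme points, and let $0<\delta\le1$. There are a controllable plant of order $2N$, constraint sets and equilibria satisfying Assumptions 2 and 3, for which $0<\tau^\circ\le\tau_{\rm n}<\infty$ and*

$$\frac{\tau_{\rm n}}{\tau^\star}\ge N\,\frac{\pi-\delta}{\pi+7\delta}. \tag{13}$$

*The set $\mathcal X$ is a box, and $\mathcal U$ is a box if $\mathcal W$ is. Consequently, over all problems with these $\mathcal W,L,l$ that satisfy Assumptions 2 and 3 and have $\tau^\circ<\infty$,*

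$$\sup\frac{\tau_{\rm n}}{\tau^\star}=\sup\frac{\tau_{\rm n}}{\tau^\circ}=\text{the number of extreme points of }\mathcal W. \tag{14}$$

The plant has one oscillatory mode for each of $N$ extreme points. Under tightening, each mode costs half a period, and widely separated real parts force these costs to add. Whatever the value of the uncertainty, the unused reserve avoids all but one of them.

### A. The Plant

For $w\in\mathcal W$, define

$$g_w(p)=p^\top w-\min_{z\in\mathcal W}p^\top z\ \ge0.$$

Exposed points are dense among extreme points [13, Theorem 18.6]. We can therefore choose vectors $\phi_1,\dots,\phi_N$ whose linear functionals have distinct unique minimizers on $\mathcal W$.

For $i\ne k$, the function $w\mapsto\max\{g_w(\phi_i),g_w(\phi_k)\}$ then has a positive minimum on $\mathcal W$. This property survives small perturbations and positive scalings of the vectors. We may thus assume that the $\phi_i$ span $\mathbb R^m$, that their first components $s_i$ equal $\pm1$, and that for some $g_0\in(0,2]$,

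$$\text{each }w\in\mathcal W\text{ has }g_w(\phi_i)<g_0\text{ for at most one }i. \tag{15}$$

Order the vectors so that $s_i=-1$ exactly for $i\le N_-$. Put $\gamma_i=i-N_--\tfrac12$. Then $\gamma_i$ has the sign $s_i$, and $\tfrac12\le|\gamma_i|\le N$. For a large parameter $R$, the plant is

$$\dot z_i=-\lambda_iz_i+\phi_i^\top(u+f),\qquad \lambda_i=R\gamma_i+\mathrm j,\qquad i=1,\dots,N. \tag{16}$$

Its state $x$ collects the real and imaginary parts of the $z_i$. The matrix $B$ has rank $m$. The $2N$ eigenvalues are distinct and the first input excites every mode, so the plant is controllable.

Let $\mathbf e$ be the first unit vector of $\mathbb R^m$, and let $\mathcal S$ be the segment from $-\mathbf e$ to $\mathbf e$. We take $q_0=-\mathbf e$ and $q_{\rm d}=\mathbf e$. The corresponding equilibria are $z_i=-s_i/\lambda_i$ and $z_i=s_i/\lambda_i$.

### B. Transition Times

We use the standard support-function test for reachability. For $c\in\mathbb C^N$, define

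$$p(t)=\sum_i\phi_i\operatorname{Re}\big(c_ie^{\lambda_it}\big),\qquad P(t)=\sum_is_i\operatorname{Re}\big(c_ie^{\lambda_it}/\lambda_i\big). \tag{17}$$

The first component of $p$ satisfies $p_1=\dot P$. No state constraint is imposed in this subsection.

**Lemma 6.** *Let $\mathcal Q\supset\mathcal S$ be convex and compact. The plant (16) has a transition of duration $\theta$ with inputs in $\mathcal Q$ if and only if*

$$P(0)+P(\theta)\le\int_0^\theta h_{\mathcal Q}(p(t))\,dt,\qquad\forall c\in\mathbb C^N. \tag{18}$$

*Proof.* An input $q$ produces the transition exactly when

$$\int_0^\theta e^{\lambda_it}\phi_i^\top q(t)\,dt=s_i\,\frac{e^{\lambda_i\theta}+1}{\lambda_i},\qquad i=1,\dots,N.$$

As $q$ ranges over inputs in $\mathcal Q$, the vector of left sides ranges over a convex compact subset of $\mathbb C^N$. The functional $\zeta\mapsto\operatorname{Re}\sum_ic_i\zeta_i$ has maximum $\int_0^\theta h_{\mathcal Q}(p)\,dt$ on this set. Its value at the vector of right sides is $P(0)+P(\theta)$. The claim follows by separation. ∎

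**Lemma 7.** *For every sufficiently large $R$, there is $\mu>0$ such that no transition of duration $N(\pi-\delta)$ has inputs in $\mathcal S\oplus\Omega(\mu)$.*

*Proof.* Put $\Delta=\pi-\delta$, $\theta=N\Delta$, $t_i=(i-\tfrac12)\Delta$, and

$$G_i(t)=\exp\!\Big(R\big[\gamma_it-\tfrac12i(i-1)\Delta\big]\Big),\qquad G=\max_iG_i.$$

The choice $c_i=s_i\lambda_iG_i(0)e^{-\mathrm jt_i}$ gives $P(t)=\sum_iG_i(t)\cos(t-t_i)$. We show that $P$ is positive and convex on $[0,\theta]$.

Since $G_{i+1}/G_i=e^{R(t-i\Delta)}$, we have $G=G_i$ on $[(i-1)\Delta,i\Delta]$. On this interval, $\cos(t-t_i)\ge\sin(\delta/2)$.

If $t\in[0,\theta]$ and $\cos(t-t_k)<0$, then either $t>k\Delta+\delta/2$ or $t<(k-1)\Delta-\delta/2$. Comparison with $G_{k+1}$ or $G_{k-1}$, respectively, gives $G_k\le e^{-R\delta/2}G$.

The second derivative of the $k$th term of $P$ is

$$G_k\big[(R^2\gamma_k^2-1)\cos(t-t_k)-2R\gamma_k\sin(t-t_k)\big].$$

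Combining these facts, we obtain on $[0,\theta]$

$$\frac PG\ge\sin\frac\delta2-Ne^{-R\delta/2},\qquad 
\frac{\ddot P}G\ge R^2\Big(\frac14\sin\frac\delta2-N^3e^{-R\delta/2}\Big)-2RN^2-N.$$

Both bounds are positive for large $R$. Convexity and positivity then give

$$\int_0^\theta|p_1|\,dt=P(0)+P(\theta)-2\min_{[0,\theta]}P<P(0)+P(\theta).$$

The support function of $\mathcal S\oplus\Omega(\mu)$ is $|p_1|+\mu\|p\|_1$. Hence (18) fails for small $\mu>0$. ∎

**Lemma 8.** *For every sufficiently large $R$ and all $w\in\mathcal W$, there is a transition of duration $\pi+6\delta$ with inputs in $\mathcal Q_w\triangleq\mathcal S\oplus(w-\mathcal W)$.*

*Proof.* Fix $w$. By (15), there is an index $k$ such that $g_w(\phi_i)\ge g_0$ for all $i\ne k$. Put $\theta=\pi+6\delta$. Split $[0,\theta]$ into $I_{-1}=[0,t_0]$ and $I_{+1}=[t_0,\theta]$, so that $I_{s_k}$ has length $\pi+3\delta$ and the other interval has length $3\delta$.

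For $s=\pm1$, define

$$H_s(p)=|p_1|-sp_1+g_w(p).$$

This function is nonnegative and positively homogeneous. It is $(2+2b)$-Lipschitz in the $1$-norm. If $s_i=s$, then

$$H_s(-\phi_i)\ge2,\qquad H_s(\phi_i)=g_w(\phi_i). \tag{19}$$

Since $h_{\mathcal Q_w}(p)=|p_1|+g_w(p)$ and $\dot P=p_1$, condition (18) is equivalent to

$$2P(t_0)\le\int_{I_{-1}}H_{-1}(p(t))\,dt+\int_{I_{+1}}H_{+1}(p(t))\,dt. \tag{20}$$

Fix $c\ne0$, and write

$$p(t)=\sum_iE_i(t)\cos(t+\vartheta_i)\phi_i,\qquad E_i(t)=|c_i|e^{R\gamma_it},\qquad E=\max_iE_i.$$

Because $|\lambda_i|\ge1$, the left side of (20) is at most $2NE(t_0)$.

Choose $i_0$ with $E_{i_0}(t_0)=E(t_0)$, and set $s=s_{i_0}$. Let $J$ consist of the points of $I_s$ at distance at least $\delta$ from $t_0$. Its length is $\pi+2\delta$ if $s=s_k$, and $2\delta$ otherwise. On $J$,

$$E(t)\ge E_{i_0}(t)\ge e^{R\delta/2}E(t_0). \tag{21}$$

Every index with $s_i=-s$ has $E_i(t)\le E(t_0)$ on $J$. Hence any index that attains $E(t)$ on $J$ has $s_i=s$.

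Put $\kappa=\sin(\delta/(8N))$, and remove the following times from $J$.

1. Times at which $|\cos(t+\vartheta_i)|<\kappa$ for some $i$. Since $J$ has length at most $2\pi$, these have measure at most $\delta/2$.
2. Times at which two nonzero amplitudes with different indices have a ratio in $[e^{-\sqrt R},e^{\sqrt R}]$. Each pair contributes an interval of length at most $2/\sqrt R$. The total is at most $N^2/\sqrt R$, which is at most $\delta/2$ for large $R$.
3. If $s=s_k$, times at which $\cos(t+\vartheta_k)>0$. These have measure at most $\pi$.

The remaining set has measure at least $\delta$. At a remaining time, let $i$ attain $E(t)$. By item 2,

$$\big\|p(t)/E(t)-\cos(t+\vartheta_i)\phi_i\big\|_1\le Ne^{-\sqrt R}\max_j\|\phi_j\|_1.$$

By items 1 and 3, the cosine has modulus at least $\kappa$ and is negative if $i=k$. Thus (19) gives $H_s(\cos(t+\vartheta_i)\phi_i)\ge\kappa g_0$. For large $R$, it follows that $H_s(p(t))\ge\kappa g_0E(t)/2$.

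By (21), the right side of (20) is at least $\tfrac12\delta\kappa g_0e^{R\delta/2}E(t_0)$. This exceeds $2NE(t_0)$ for large $R$. None of the conditions on $R$ depends on $c$ or $w$, so Lemma 6 completes the proof. ∎

### C. A Causal Controller

*Proof of Theorem 3.* Fix $R$ and $\mu$ as in Lemmas 7 and 8, and set

$$\mathcal U=\mathcal S\oplus\Omega(\mu)\oplus(-\mathcal W).$$

Then $\mathcal U_{\rm n}=\mathcal S\oplus\Omega(\mu)$. For each $w$, fix a transition $(x^w,q^w)$ from Lemma 8. Their inputs are uniformly bounded, so there is $\rho$ with $\|x^w(t)\|_\infty\le\rho-1$ for all $w$ and $t$. Set $\mathcal X=\Omega(\rho)$. Assumptions 2 and 3 hold, and Lemma 7 gives $\tau_{\rm n}\ge N(\pi-\delta)$.

Suppose first that

$$2\rho L+(\pi+7\delta)l\le\mu/8. \tag{22}$$

Run (5), holding the nominal system at $(x_0,q_0)$ until time $\delta$. Read $\hat w=-u_{\rm a}(\delta)\in\mathcal W$. For $t\ge\delta$, choose $v$ so that

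$$(x_{\rm n},u_{\rm n})(t)=(x^{\hat w},q^{\hat w})(t-\delta).$$

Given $\varepsilon>0$, Lemma 1 lets us choose $T$ and $k_f$ such that

$$\|x-x_{\rm n}\|_\infty\le\min\{1,\varepsilon\},\qquad \|K_x(x-x_{\rm n})\|_\infty\le\mu/2,\qquad (1-M(\delta))b\le\mu/8.$$

The state then stays in $\mathcal X$ and is within $\varepsilon$ of $x_{\rm d}$ from time $\pi+7\delta$ onward.

It remains to check the input. Outside $[\delta,\pi+7\delta)$, we have $u_{\rm n}\in\mathcal S$ and $u_{\rm a}\in-\mathcal W$, so (4) gives $u\in\mathcal U$.

On $[0,\pi+7\delta]$, (3) and (22) give $\|\eta(t)-\eta(0)\|_\infty\le\mu/8$. By (7), $\|u_{\rm a}(t)+\eta(0)\|_\infty\le\mu/4$ on $[\delta,\pi+7\delta]$. Hence $\|u_{\rm a}(t)+\hat w\|_\infty\le\mu/2$ there, and

$$u=(u_{\rm n}-\hat w)+(u_{\rm a}+\hat w)+K_x(x-x_{\rm n})\in\mathcal S\oplus(-\mathcal W)\oplus\Omega(\mu)=\mathcal U.$$

Therefore $\tau^\star\le\pi+7\delta$, which proves (13) under (22).

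For arbitrary $L$ and $l$, rescale time and state by $t'=\epsilon t$ and $x'=\epsilon x$. The new problem has data $(A/\epsilon,B,\epsilon\mathcal X,\mathcal U,\mathcal W)$. An uncertainty with constants $(L,l)$ in the new variables has constants $(\epsilon L,\epsilon l)$ in the old ones. These satisfy (22) for small $\epsilon$, and ratios of times are unchanged.

We have $\tau^\circ>0$ because $\dot x$ is bounded under (2) and $x_0\ne x_{\rm d}$. We have $\tau_{\rm n}<\infty$ by Lemma 5, whose hypothesis holds for large $k$ under Assumption 3.

For a polytope, (14) follows from Theorem 1 and (13) as $\delta\to0$. Otherwise $\mathcal W$ has infinitely many extreme points, and $N$ can be arbitrarily large. ∎

*Remark 4.* In these examples the steady-state input margin $\mu$ is very small, and the uncertainty changes little during the maneuver. Lemma 5 shows that a large ratio requires a small margin. Theorem 3 identifies the worst case and does not describe a typical plant.

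## VI. Illustrative Examples

### A. Inverted Pendulum

For one input, the factor $2$ already appears at order two. Consider $\ddot y=y+u+f$ with $|u|\le2$, $|f|\le1$, $\mathcal X=\Omega(3)$ and $L=l=0$. The task is to move from rest at $y=-r$ to rest at $y=r$, where $0<r<1$.

Under $|q|\le1$, a transition of duration $\theta$ satisfies

$$1-(1-r)\cosh(\theta-t)\le y(t)\le-1+(1-r)\cosh t.$$

Evaluating at $t=\theta/2$ bounds $\theta$ from below, and one switch from $q=1$ to $q=-1$ attains the bound. Thus

$$\tau_{\rm n}=2\operatorname{arcosh}\frac1{1-r}.$$

For $f\equiv-1$, use $q=1$ until $y=r/2$, and then use $q=-3$. This completes the move in time

$$\theta_r=\operatorname{arcosh}\frac{2+r}{2-2r}+\operatorname{arcosh}\frac{6-r}{6-2r}.$$

The symmetry $(t,y)\mapsto(\theta_r-t,-y)$ handles $f\equiv1$, and convex combinations handle the other constants. Hence $\tau^\circ\le\theta_r$, and $\tau_{\rm n}/\theta_r\to2$ as $r\to1$. Table I evaluates the formulas.

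**Table I.** Transition times for the inverted pendulum.

| $r$ | $0.5$ | $0.9$ | $0.99$ | $0.9999$ |
|---|---|---|---|---|
| $\tau_{\rm n}$ | 2.63 | 5.99 | 10.60 | 19.81 |
| $\theta_r$ | 2.01 | 4.01 | 6.39 | 11.00 |
| $\tau_{\rm n}/\theta_r$ | 1.31 | 1.49 | 1.66 | 1.80 |

### B. Flight Control

The F-16 model in [2] has input limits $(25,22)$ deg and uncertainty bounds $(2.4,0.9)$ deg. Theorem 1 limits the gain of any controller over the best tightened design to a factor of $4$, for every pair of strictly admissible set-points.

The finer bounds $0.8+0.1\alpha^2$ and $0.1+0.2|\alpha|$, where $\alpha$ is the angle of attack, are convex and $0.8$-Lipschitz for $|\alpha|\le4$. Theorem 2 therefore gives the same limit for state-dependent tightening.

The maneuver in [2] commands a pitch angle of $9$ deg and a flight path angle of $6.5$ deg. Its steady input is approximately $(7.9,-18.6)$ deg. Both entries are smaller in magnitude than $\bar u_j-2b_j=20.2$ deg. Starting from the origin, Lemma 5 lowers the limit for this maneuver to $2$.

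## VII. Conclusion

We determined the worst-case price of the input tightening that remains after a matched uncertainty is compensated. For moves between strictly admissible equilibria, with a vanishing tolerance and under the summand assumption, it equals the number of extreme points of the uncertainty set. For box bounds on $m$ inputs and their uncertainties, no estimator, learning rule or preview can improve the guaranteed time by more than $2^m$. On suitable plants, one reading of the adaptive input nearly attains this factor.

We leave open the least plant order needed to approach $2^m$ for $m\ge2$, and the exact price at intermediate steady-state margins.

## Appendix

### A. Proof of Lemma 1

The prediction error obeys $\dot{\tilde x}=-a\tilde x+\hat\sigma-B\eta$. As in [2], the adaptive law cancels the contribution of $\tilde x((i-1)T)$ to $\tilde x(iT)$. Therefore

$$\tilde x(iT)=-\int_{(i-1)T}^{iT}e^{-a(iT-\xi)}B\eta(\xi)\,d\xi,\qquad i\ge1.$$

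It follows that $\hat\eta\triangleq B^\dagger\hat\sigma$ is zero on $[0,T)$. On $[iT,(i+1)T)$ with $i\ge1$, it equals

$$\frac a{e^{aT}-1}\int_{(i-1)T}^{iT}e^{-a(iT-\xi)}\eta(\xi)\,d\xi. \tag{23}$$

The weight in (23) is nonnegative, is at most $1/T$, and has integral $e^{-aT}$. It involves delays of at most $2T$. Substituting (23) into

$$-u_{\rm a}(t)=\int_0^tk_fe^{-k_f(t-\xi)}\hat\eta(\xi)\,d\xi$$

gives the kernel $\psi$ and (7). Since $M(t)\le1$ and $\mathcal W$ is convex and contains $0$, we get $-u_{\rm a}(t)\in\mathcal W$.

Let $\bar\eta$ be the unweighted mean of $\eta$ over the preceding sampling interval, with $\bar\eta=0$ on $[0,T)$. The properties of the weight give

$$\|\bar\eta-\hat\eta\|_\infty\le(1-e^{-aT})b\le aTb.$$

For $t=iT+r$ with $i\ge1$ and $0\le r<T$,

$$\int_0^t(\eta-\bar\eta)\,d\xi=\Big(1-\frac rT\Big)\int_{(i-1)T}^{iT}\eta\,d\xi+\int_{iT}^t\eta\,d\xi.$$

This has norm at most $bT$, and the same bound holds for $t<T$. Thus the function

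$$\zeta(t)=\int_0^t(\eta-\bar\eta)\,d\xi-\frac{u_{\rm a}(t)}{k_f}$$

satisfies $\zeta(0)=0$ and $\|\zeta\|_\infty\le b(T+1/k_f)$. By (5), $\eta+u_{\rm a}=\dot\zeta+\bar\eta-\hat\eta$. Hence $\chi=x-x_{\rm n}-B\zeta$ solves

$$\dot\chi=A_m\chi+A_mB\zeta+B(\bar\eta-\hat\eta),\qquad\chi(0)=0.$$

Since $A_m$ is Hurwitz, (6) follows with

$$C_0=b\Big(\|B\|_\infty+\big(\|A_mB\|_\infty+a\|B\|_\infty\big)\int_0^\infty\|e^{A_mt}\|_\infty\,dt\Big).\qquad∎$$
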